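\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{On the Total Positivity of Sums of Random Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random integer variable $X$ is \emph{totally positive of order $r$} if the matrix $(\Pr[X=i-j])_{i,j\in\Z}$ has no negative minor of size at most $r$. Order $2$ is log-concavity, while Bernoulli, Poisson and geometric variables have every order. We prove that the sum of $k$ independent copies of any log-concave variable is totally positive of order $\lfloor ck\rfloor$, where $c>0$ is a universal constant. Linear growth is best possible. For independent bounded log-concave summands with different distributions, we obtain order $\lfloor cN\rfloor$, provided that under every exponential tilt each summand carries at most a fraction $1/N$ of the variance. Odlyzko and Richmond showed that the $k$-fold sum of a bounded variable has order $2$ for large $k$ if the two lowest and the two highest integers of its range have positive probability. We deduce that its largest order is then $\Theta(k)$, unless the variable is \emph{strongly monotone}, in which case it has every order.
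\end{abstract}

\section{Introduction}
This note concerns the inequalities that hold between the point probabilities of a sum of independent integer variables. We show that a sum of many log-concave variables satisfies the determinantal inequalities that characterize sums of Bernoulli variables, up to a size that is linear in the number of summands. We begin with the definitions.

The characteristic function of a random integer variable $X$ is $f_X(\lambda)=\E[e^{i\lambda X}]$. When $\E[e^{\theta X}]<\infty$, the \emph{exponential tilt} $X_\theta$ has point probabilities proportional to $\Pr[X=t]e^{\theta t}$. Aamand, Alon, Knudsen and Thorup~\cite{AAKT} call $X$ \emph{strongly monotone} if it can be tilted by some $\theta\ne0$ and $|f_{X_\theta}|$ is decreasing on $[0,\pi]$ for every tilt. For sums of such variables they estimate $\Pr[X=t]$ by tilting the mean to $t$ and applying Fourier inversion. A bounded variable is strongly monotone exactly when it is a translate of a sum of independent Bernoulli variables (see the proof of \Cref{thm:trichotomy}). This is a restrictive condition, and we ask how much of the structure behind it is acquired by other long sums.

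There is a classical scale on which to measure this. A real sequence $(a_n)_{n\in\Z}$ is \emph{totally positive of order $r$}, or a P\'olya frequency sequence of order $r$, if all minors of size at most $r$ of $(a_{i-j})_{i,j\in\Z}$ are non-negative. We write $\ord(X)\in\{1,2,\dots,\infty\}$ for the supremum of the $r$ for which this holds with $a_n=\Pr[X=n]$. At one end of the scale, $\ord(X)\ge2$ says that $X$ is \emph{log-concave}: its support is an interval and $a_n^2\ge a_{n-1}a_{n+1}$. At the other end, a bounded variable has infinite order exactly when it is a translated Bernoulli sum~\cite{ASW}. By the Cauchy--Binet formula, total positivity of order $r$ is preserved by convolution. Thus the order of an independent sum is at least the smallest order of a summand. Our result is that it actually grows.

We work in the following setting. Let $[k]=\{0,\dots,k-1\}$, let $(X_j)_{j\in[k]}$ be independent integer variables, and let $X=\sum_{j\in[k]}X_j$. We write $\sigma_j^2(\theta)$ for the variance of the tilt of $X_j$ by $\theta$, so that $\sigma^2(\theta)=\sum_{j\in[k]}\sigma_j^2(\theta)$ is the variance of $X_\theta$.

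\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. If each $X_j$ is bounded and log-concave, $N\ge1$, and
\begin{equation}\label{eq:hyp}
\sigma_j^2(\theta)\le \sigma^2(\theta)/N\qquad\text{for all $j\in[k]$ and all $\theta\in\R$,}
\end{equation}
then $\ord(X)\ge\lfloor cN\rfloor$.
\end{theorem}

\begin{remark}
For identically distributed summands, \eqref{eq:hyp} holds with $N=k$. As $c$ is universal, the bound $\lfloor ck\rfloor$ extends to the $k$-fold convolution of any log-concave distribution on $\Z$ or log-concave density on $\R$ (\Cref{thm:iid}). It is optimal up to the value of $c$, since the sum of $k$ identical fair dice with at least three faces has order at most $4k$ (\Cref{ex:dice}). We have not tried to optimize $c$.
\end{remark}

The closest earlier result is that of Odlyzko and Richmond~\cite{OR}. They proved that if a distribution on $\{0,\dots,d\}$ gives positive probability to $0$, $1$, $d-1$ and $d$, then its $k$-fold convolution is log-concave for all large $k$. In \Cref{thm:trichotomy} we raise their order $2$ to $\Omega(k)$. Schoenberg~\cite{Sch} proved that a polynomial with positive coefficients has order $r$ if its zeros lie within the angle $\pi/(r+1)$ of the negative axis. This criterion gives nothing more for a power of a polynomial than for the polynomial itself. Growth of the order is known for explicit families such as the gamma densities~\cite{Karlin}, but we know of no earlier general bound that grows with $k$. Toeplitz minors of a \emph{fixed} size far out in a smooth sequence were studied by Lubinsky~\cite{Lub} and Katkova~\cite{Kat}.

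The difficulty for large sizes is cancellation. Near the mean, a minor with $r$ consecutive rows and columns is smaller than the product of its diagonal entries by a factor of roughly $(r/\sigma^2)^{r^2/2}$, so we cannot simply insert estimates for the entries. Instead we extend the point probabilities analytically to complex arguments, and solve the Desnanot--Jacobi recursion for the minors on shrinking discs. Passing from smooth coefficients to minors by this recursion is in the spirit of~\cite{Lub}. The weighted estimates on shrinking discs come from Nagumo's approach to the Cauchy--Kovalevskaya theorem, see~\cite{Walter}. \Cref{sec:mean} carries this out near the mean. \Cref{sec:tail} uses tilting, as in~\cite{AAKT}, together with a factorization that deals with tilts of small variance. \Cref{sec:iid} gives the consequences for identically distributed summands.

\section{Minors Near the Mean}\label{sec:mean}
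For a real sequence $(a_n)_{n\in\Z}$, let
\[
D_r(t)=\det(a_{t+i-j})_{i,j\in[r]},\qquad D_0(t)=1 .
\]
Replacing $a_n$ by $Ae^{\theta n}a_n$, where $A>0$, does not change the sign of $D_r(t)$. The Desnanot--Jacobi identity reads
\begin{equation}\label{eq:DJ}
D_{r+1}(t)D_{r-1}(t)=D_r(t)^2-D_r(t+1)D_r(t-1).
\end{equation}
We write $\Delta^2g(x)=g(x+1)-2g(x)+g(x-1)$. For analytic $g$, this is a weighted average of $g''$ over $[x-1,x+1]$. We put $1/n!=0$ for negative integers $n$. Our first lemma says that the minors of the Poisson sequence $1/n!$ stay positive under analytic perturbations.

\begin{lemma}\label{lem:condense}
There is a universal constant $B$ for which the following holds. Let $x_0\ge0$ be an integer, $R>0$, and $V=x_0+R$. Let $u$ be analytic on $|x-x_0|<2R$ and real at real points, with $|u|\le1/(10V)$. Let $1\le r\le R^2/(4B^2V)$. Suppose that $a_n=e^{g(n)}/n!$ for $|n-x_0|<r$, where the $g(n)$ are real and $\Delta^2g(n)=u(n)$ for $|n-x_0|<r-1$. Then $D_r(x_0)>0$.
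\end{lemma}

\begin{proof}
We take $B\ge2$. For $1\le m\le r$, put
\[
d_m(x)=R-B\sqrt{mV}-|x-x_0|,\qquad U_m=\{x\in\mathbb C:d_m(x)>0\}.
\]
These discs decrease with $m$ and have radius at least $R/2>r$, and $|x|\le V$ on them. We define functions on $U_m$ recursively by
\begin{equation}\label{eq:rec}
u_m=mu+\sum_{j=1}^{m-1}(m-j)\Delta^2\phi_j,\qquad
\phi_m(x)=\log\Big(1-\frac xm\big(e^{u_m(x)}-1\big)\Big).
\end{equation}
We prove by induction that they are well defined and analytic, and that on $U_m$,
\begin{equation}\label{eq:ind}
|u_m|\le\frac m{5V},\qquad |u_m'|\le\frac m{5V\sqrt{Rd_m}} .
\end{equation}
Since $m\le V$, the bounds~\eqref{eq:ind} give $|x(e^{u_m}-1)/m|\le2/5$. So $\phi_m$ is defined by the principal logarithm, and
\begin{equation}\label{eq:phi}
|\phi_m'|\le\frac53\Big(\frac2{5V}+\frac2{5\sqrt{Rd_m}}\Big)\le\frac2{\sqrt{Rd_m}}.
\end{equation}

Assume~\eqref{eq:ind} for all indices below $m$. By Cauchy's estimate, $|u'|\le1/(10VR)$ on $U_m$, so the term $mu$ satisfies both bounds in~\eqref{eq:ind} with a factor $2$ to spare. To bound the sum in~\eqref{eq:rec}, fix $x\in U_m$ and put $d=d_m(x)$ and $h=\frac B2\sqrt{V/m}$. The bound on $r$ gives $h\ge B^2\ge4$ and $hm\le R$. For $j<m$ we have
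\[
d_j(x)=d+B\sqrt V(\sqrt m-\sqrt j)\ge d+h(m-j)\ge4 .
\]
Hence $d_j\ge d_j(x)/2$ on every disc of radius $d_j(x)/4$ centered in $[x-1,x+1]$. Cauchy's estimate on these discs and~\eqref{eq:phi} yield
\[
\Delta^2\phi_j(x)=O\big(R^{-1/2}d_j(x)^{-3/2}\big),\qquad
\Delta^2\phi_j'(x)=O\big(R^{-1/2}d_j(x)^{-5/2}\big),
\]
with constants that do not depend on $B$. Moreover,
\begin{align*}
\sum_{l=1}^{m-1}\frac l{(d+hl)^{3/2}}&\le\frac1h\sum_{l=1}^{m-1}(hl)^{-1/2}\le\frac{2\sqrt R}{h^2},&
\sum_{l=1}^{m-1}\frac l{(d+hl)^{5/2}}&\le\frac1h\sum_{l\ge1}(d+hl)^{-3/2}\le\frac2{h^2\sqrt d}.
\end{align*}
As $h^{-2}=4m/(B^2V)$, the sum in~\eqref{eq:rec} is $O(m/(B^2V))$ and its derivative is $O(m/(B^2V\sqrt{Rd}))$. This proves~\eqref{eq:ind} if $B$ is a large enough constant.

For integers $n$ with $|n-x_0|<r$, define the real numbers
\[
g_m(n)=mg(n)+\sum_{j=1}^{m-1}(m-j)\phi_j(n),\qquad P_m(n)=\prod_{j\in[m]}\frac{j!}{(n+j)!}.
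\]
Then $g_{m+1}+g_{m-1}=2g_m+\phi_m$, and $\Delta^2g_m(n)=u_m(n)$ for $|n-x_0|<r-1$. We claim that
\begin{equation}\label{eq:formula}
D_m(n)=P_m(n)e^{g_m(n)}\qquad\text{for $0\le m\le r$ and $|n-x_0|\le r-\max(m,1)$.}
\end{equation}
This is clear for $m\le1$, and both sides vanish if $n<0$ and $m\ge1$. For $n\ge0$ and $m\ge1$,
\[
\frac{P_m(n+1)P_m(n-1)}{P_m(n)^2}=\frac n{n+m},\qquad
\frac{P_{m+1}(n)P_{m-1}(n)}{P_m(n)^2}=\frac m{n+m}.
\]
So if~\eqref{eq:formula} holds up to $m$, then~\eqref{eq:DJ} gives, for $n\ge0$ with $|n-x_0|\le r-m-1$,
\[
D_{m+1}(n)D_{m-1}(n)=P_m(n)^2e^{2g_m(n)}\Big(1-\frac{ne^{u_m(n)}}{n+m}\Big)
=P_{m+1}(n)P_{m-1}(n)e^{2g_m(n)+\phi_m(n)}.
\]
Dividing by $D_{m-1}(n)>0$ proves~\eqref{eq:formula} for $m+1$. The case $m=r$, $n=x_0$ is the lemma.
\end{proof}

We next produce such an analytic perturbation from a local limit estimate at complex points. In the following lemma, $L$ should be thought of as the scale of the largest summand and $M$ as the effective number of summands. The sequence is not assumed to be non-negative.

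\begin{lemma}\label{lem:bulk}
For every $\Lambda\ge1$ there is an $\eta>0$ for which the following holds. Let $L\ge1$, $M>0$ and $t\in\Z$. Let $(a_n)$ be real with $\sum_n|a_n|e^{|n|/L}<\infty$, and put $\Phi(s)=\sum_na_ne^{(n-t)s}$. Suppose that
\begin{enumerate}
\item[(i)] $\Phi=e^\psi$ on $|s|<1/L$, where $\psi$ is analytic, $\psi(0)=\psi'(0)=0$, $\psi''(0)=ML^2$ and $|\psi|\le\Lambda M$;
\item[(ii)] $|\Phi(i\lambda)|\le(1+L^2\lambda^2)^{-M/\Lambda}$ for $\lambda\in[-\pi,\pi]$.
\end{enumerate}
Then $D_r(t)>0$ for $1\le r\le\eta M$.
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $\Lambda$. We choose positive constants $\delta$, $\eps$, $\eta$ in this order, each sufficiently small in terms of $\Lambda$ and the previous ones. Since $r\ge1$, the number $M\ge1/\eta$ is large. Put $\sigma^2=ML^2$ and $R=\eps ML$, so that $r\le R\le\eps\sigma^2$. Define the entire functions
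\begin{align*}
P(x)&=\frac1{2\pi}\int_{|\lambda|\le\delta/L}\Phi(i\lambda)e^{-i\lambda x}\,d\lambda,\\
Q(x)&=\frac1{2\pi}\int_{\delta/L<|\lambda|\le\pi}\Phi(i\lambda)e^{i\lambda r}\sum_{m=0}^{2r}\binom{x+r}m(e^{-i\lambda}-1)^m\,d\lambda .
\end{align*}
Both are real on the real line. By the binomial theorem and Fourier inversion,
\begin{equation}\label{eq:interp}
P(n)+Q(n)=a_{t+n}\qquad\text{for all integers $n$ with $|n|\le r$.}
\end{equation}
We estimate $P$ and $Q$ for complex $x$ with $|x|\le4R$.

Put $\xi=x/(ML)$, so that $|\xi|\le4\eps$, and let $\chi(\zeta)=\psi(\zeta/L)/M$. By (i), $\chi''(\zeta)=1+O(|\zeta|)$ for $|\zeta|\le1/2$, and
\[
P(x)=\frac1{2\pi iL}\int_{-i\delta}^{i\delta}e^{M(\chi(\zeta)-\xi\zeta)}\,d\zeta .
\]
The equation $\chi'(\zeta)=\xi$ has a solution $\zeta_\xi=\xi+O(\eps^2)$ that is analytic in $\xi$ and real for real $\xi$. Let
\[
\omega(\xi)=\chi(\zeta_\xi)-\xi\zeta_\xi=-\xi^2/2+O(\eps^3).
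\]
We move the segment of integration to $\zeta_\xi+[-i\delta,i\delta]$. At $\zeta=\zeta_\xi+iy$, the exponent equals $M\omega(\xi)-My^2(1+O(\delta))/2$. So the new segment contributes
\begin{equation}\label{eq:mainterm}
\frac{e^{M\omega(\xi)}}{\sqrt{2\pi}\sigma}(1+O(\delta)),
\end{equation}
which has modulus at least $e^{-10\eps^2M}/L$. On the two connecting segments, $\zeta=\pm i\delta+O(\eps)$ and the integrand has modulus at most $e^{-\delta^2M/4}$. They contribute at most $e^{-\delta^2M/4}/L$.

For $m\le2r$ we have $\big|\binom{x+r}m\big|\le(5R)^m/m!$. Since $|e^{-i\lambda}-1|\le|\lambda|$, the sum in the definition of $Q$ has modulus at most
\[
\sum_{m=0}^{2r}\frac{(5\eps M)^m}{m!}|L\lambda|^m\le e^{5\eps M}(1+L^2\lambda^2)^r .
\]
As $r+1\le M/(2\Lambda)$, assumption (ii) gives
\[
|Q(x)|\le\frac{e^{5\eps M}}{\pi L}\int_\delta^\infty(1+y^2)^{r-M/\Lambda}\,dy
\le\frac{e^{5\eps M}}L(1+\delta^2)^{-M/(2\Lambda)}.
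\]
By the choice of $\eps$, both errors are exponentially smaller in $M$ than~\eqref{eq:mainterm}. Therefore
\[
\Big|\sqrt{2\pi}\sigma e^{-M\omega(\xi)}\big(P(x)+Q(x)\big)-1\Big|\le\frac12\qquad\text{for $|x|\le4R$.}
\]
Thus $P+Q$ has an analytic logarithm $\ell$ on this disc, real at real points, and
\[
\ell(x)=-\log(\sqrt{2\pi}\sigma)-\frac{x^2}{2\sigma^2}+O(\eps^3M+1).
\]
Since $M\ge\eps^{-3}$ and $R^2=\eps^2M\sigma^2$, Cauchy's estimate gives $\ell''(x)=-(1+O(\eps))/\sigma^2$ for $|x|\le3R$.

Let $x_0=\lceil\sigma^2\rceil$ and $g(x_0+x)=\ell(x)+\log\Gamma(x_0+x+1)$. We have $(\log\Gamma)''(z)=1/z+O(|z|^{-2})$ for $\re z\ge1$, so $g''(x_0+x)=O(\eps/\sigma^2)$ for $|x|\le3R$. Also $V=x_0+R\le3\sigma^2$. Hence $u=\Delta^2g$ satisfies $|u|\le1/(10V)$ within distance $2R$ of $x_0$, and $R^2/V\ge\eps^2M/3$. By~\eqref{eq:interp}, $a_{t+n}=e^{g(x_0+n)}/(x_0+n)!$ for $|n|\le r$. We finish by applying \Cref{lem:condense} to the translated sequence.
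\end{proof}

\begin{example}
For strongly monotone variables, the lemma applies without any decomposition into independent summands. Suppose that $X$ is strongly monotone and can be tilted throughout $[\theta-\delta,\theta+\delta]$, where $0<\delta\le1$. Suppose that $X_\theta$ has integer mean $t$ and variance $\sigma^2>0$. Then $D_r(t)>0$ for $r\le c_\delta\sigma^2$, where $c_\delta>0$ depends only on $\delta$.

Indeed, $\Phi(s)=\E[e^{s(X_\theta-t)}]$ has no zero with $|s|<\delta$, as monotonicity would make it vanish on a vertical segment. By the Cauchy--Riemann equations, monotonicity also says that the derivative of $\psi=\log\Phi$ has non-negative imaginary part in the upper half of this disc. For such a function $\psi'(\delta\zeta)=\sum_{n\ge1}b_n\zeta^n$ with real coefficients, Rogosinski's inequality~\cite{Rog} states that $|b_n|\le nb_1$. Hence $|\psi(s)-\sigma^2s^2/2|\le2\sigma^2|s|^3/\delta$ for $|s|\le\delta/2$. Using monotonicity again,
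\[
|\Phi(i\lambda)|\le|\Phi(i\delta\lambda/(8\pi))|\le e^{-\sigma^2\delta^2\lambda^2/(16\pi)^2}\qquad\text{for $|\lambda|\le\pi$.}
\]
So (i) and (ii) hold with $L=2/\delta$, $M=\sigma^2/L^2$ and $\Lambda=(16\pi/\delta)^2$.
\end{example}

\section{Minors in the Tail}\label{sec:tail}
Tilting moves any interior point of the range to the mean, but \Cref{lem:bulk} reaches size $\Omega(N)$ only if the tilted variance is $\Omega(N)$. This always fails at the two ends of the range, and it may also fail in between. We first treat an end, where the analytic interpolation comes from a recurrence.

\begin{lemma}\label{lem:edge}
For every $\Lambda\ge1$ there is an $\eta>0$ for which the following holds. Let $a_n=0$ for $n<0$ and $\sum_{n\ge0}a_nz^n=\exp(\sum_{l\ge1}b_lz^l)$, where the $b_l$ are real, $b_1>0$ and $|b_l|\le\Lambda b_1$. Then $D_r(t)>0$ for $0\le t\le\eta b_1$ and $1\le r\le\eta b_1$.
\end{lemma}

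\begin{proof}
Choose $\delta$ small in terms of $\Lambda$, and then $\eta$ small in terms of $\delta$. As $b_1\ge1/\eta$, the integer $M=\lfloor\delta b_1\rfloor$ is large. For complex $x$ with $|x|\le M$, define for $m=1,\dots,M$
\[
S_m=\sum_{l=1}^mlb_l\prod_{i=1}^{l-1}y_{m-i},\qquad y_m=\frac{x-M+m}{S_m}.
\]
By induction, $|S_m/b_1-1|\le\Lambda\sum_{l\ge2}l(4\delta)^{l-1}\le1/2$ and $|y_m|\le4\delta$. Thus $S(x)=S_M$ is analytic in $x$ and positive for real $x$, and $\log(S(x)/b_1)=O(\Lambda\delta)$.

Let $x=n$ be an integer with $1\le n\le M$. Then either $n=M$ or $y_{M-n}=0$, so only terms with $l\le j$ contribute to $S_{M-n+j}$. We compare with the recurrence $ja_j=\sum_{l=1}^jlb_la_{j-l}$, where $a_0=1$. Induction on $j=1,\dots,n$ shows that
\[
S_{M-n+j}=ja_j/a_{j-1},\qquad a_j>0,\qquad y_{M-n+j}=a_{j-1}/a_j .
\]
In particular $S(n)=na_n/a_{n-1}$. Define $g$ on the integers of $[-M,M]$ by $g(0)=0$ and $g(n)-g(n-1)=\log S(n)$. Then $a_n=e^{g(n)}/n!$ for $|n|\le M$, and $\Delta^2g$ agrees with
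\[
u(x)=\log S(x+1)-\log S(x).
\]
Cauchy's estimate gives $u(x)=O(\Lambda\delta/M)$ for $|x|\le M/2$. So \Cref{lem:condense} applies with $x_0=t\le M/6$ and $R=M/6$, in which case $V\le M/3$ and $R^2/V\ge M/12$.
\end{proof}

We need two more facts, both of a standard kind. The first reduces all minors to the $D_r(t)$.

\begin{lemma}\label{lem:fekete}
If $(a_n)$ vanishes outside $\{0,\dots,d\}$ and $D_m(t)>0$ for $1\le m\le r$ and $0\le t\le d$, then $(a_n)$ is totally positive of order $r$.
\end{lemma}

\begin{proof}
Change $a_{d+1}$ to a small $\eps>0$. The given minors stay positive and $D_m(d+1)=\eps^m$, so the hypothesis holds on a longer interval. We can do the same on the left, and repeat. Hence any finite block of $(a_{i-j})$ is a limit of matrices in which all minors of size at most $r$ with consecutive rows and columns are positive. By Fekete's criterion~\cite[Chapter~2]{Karlin}, all minors of size at most $r$ of such a matrix are positive.
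\end{proof}

The second collects estimates for a single summand. See~\cite{BMM} for sharper comparisons between the variance and the largest point probability.

\begin{lemma}\label{lem:single}
Let $Y$ be a bounded, non-constant, log-concave integer variable with point probabilities $p_n$, variance $v$ and a mode $m$. Put $w=\max(p_{m-1},p_{m+1})/p_m$. Then, with a universal constant $C$ and universal implied constants,
\begin{enumerate}
\item[(a)] $\min(v,1)=\Theta(w)$;
\item[(b)] $\E[e^{s(Y-\E[Y])}]=1+O(v|s|^2)$ for complex $s$ with $|s|\le1/(C(1+\sqrt v))$;
\item[(c)] $|f_Y(\lambda)|^2\le(1+v\lambda^2/C)^{-1}$ for $\lambda\in[-\pi,\pi]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=1/p_m$. The function $n\mapsto p_{m+n}/p_m$ is decreasing and submultiplicative for $n\ge0$. It is at most $w$ at $n=1$, and it is at most $1/2$ at $n=\lceil2\ell\rceil$ because $p_{m+n}\le1/n$. The same holds to the left of $m$. So for $n\ne0$,
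\[
p_{m+n}\le w^{|n|}p_m\qquad\text{and}\qquad p_{m+n}=O\big(w\ell^{-1}2^{-|n|/(3\ell)}\big).
\]
The first bound shows that $\ell\le3$ or $w>1/2$. The second gives $(\E[Y]-m)^2\le\E[(Y-m)^2]=O(w\ell^2)$, and then
\begin{equation}\label{eq:expmom}
\E\big[(Y-\E[Y])^2e^{|Y-\E[Y]|/(5\ell)}\big]=O(w\ell^2).
\end{equation}
By unimodality, $|1-e^{i\lambda}||f_Y(\lambda)|\le\sum_n|p_n-p_{n-1}|=2p_m$, so
\begin{equation}\label{eq:decay}
|f_Y(\lambda)|\le\pi/(\ell|\lambda|)\qquad\text{for $0<|\lambda|\le\pi$.}
\end{equation}

Let $q(\lambda)=1-|f_Y(\lambda)|^2=\E[1-\cos(\lambda(Y-Y'))]$, where $Y'$ is an independent copy of $Y$. We claim that
\begin{equation}\label{eq:q}
q(\lambda)=\Omega(\min(1,w\ell^2\lambda^2))\qquad\text{for $|\lambda|\le\pi$.}
\end{equation}
If $\ell\le4$, this follows from $q(\lambda)\ge2wp_m^2(1-\cos\lambda)$. If $\ell>4$, then~\eqref{eq:decay} gives $q(\lambda)\ge3/4$ for $2\pi/\ell\le|\lambda|\le\pi$. For smaller $\lambda\ne0$, choose an integer $n$ with $2\pi/\ell\le n|\lambda|\le4\pi/\ell$ and use $3/4\le q(n\lambda)\le n^2q(\lambda)$. This proves~\eqref{eq:q}.

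Letting $\lambda\to0$ in~\eqref{eq:q} and using~\eqref{eq:expmom}, we get $v=\Theta(w\ell^2)$. Since $\ell\le3$ or $w>1/2$, this gives (a) and $\ell=O(1+\sqrt v)$. Now (b) follows from~\eqref{eq:expmom} and $|e^z-1-z|\le|z|^2e^{|z|}$. Finally, (c) follows from~\eqref{eq:decay} when $v\lambda^2$ exceeds a large constant, and from~\eqref{eq:q} otherwise.
\end{proof}

To prove the theorem, we factor the generating polynomial of $X$ at every long interval of tilts with small variance. For each factor, small variance then occurs only at the two ends.

\begin{proof}[Proof of \Cref{thm:main}]
We discard constant summands, the claim being trivial if none remain. After translating, $p_{j,n}=\Pr[X_j=n]$ is positive exactly for $0\le n\le d_j$. Let $F_j(z)=\sum_np_{j,n}z^n$ and $F=\prod_jF_j$. Let $T$ be a large universal constant. The implied constants below are universal and do not depend on $T$.

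\medskip\noindent\emph{The gaps.}
Let $w_j(\theta)$ be the quantity $w$ of \Cref{lem:single} for the tilt of $X_j$ by $\theta$, and let $W(\theta)=\sum_jw_j(\theta)$. By log-concavity,
\[
w_j(\theta)=e^{-\dist(\theta,B_j)},\qquad\text{where }B_j=\{\log(p_{j,n-1}/p_{j,n}):1\le n\le d_j\}.
\]
So $\log W$ is $1$-Lipschitz and $W(\theta)\to0$ as $\theta\to\pm\infty$. Since $\min(v,1)/v$ is non-increasing in $v$, \eqref{eq:hyp} gives $\sum_j\min(\sigma_j^2(\theta),1)\ge N\max_j\min(\sigma_j^2(\theta),1)$. By \Cref{lem:single}(a),
\begin{equation}\label{eq:W}
W(\theta)=\Omega\big(N\max_jw_j(\theta)\big)\qquad\text{and}\qquad\sigma^2(\theta)=\Omega(W(\theta)).
\end{equation}
Fix a universal $\kappa>0$ such that $W(\theta)\le\kappa N$ implies $\max_jw_j(\theta)\le1/100$. A \emph{gap} is a component of the open set $\{\theta:W(\theta)<\kappa N\}$ that has length at least $T$. The closure of a gap contains no point of any $B_j$. There are finitely many gaps, and the first and the last are distinct half-lines.

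Let $(a,b)$ be a gap. On its closure the tilts of $X_j$ have a fixed mode $m_j$. Write
\[
F_j(z)=p_{j,m_j}z^{m_j}(1+h_j(z)).
\]
For $\theta$ in this closure and $|z|=e^\theta$, summing two geometric series gives $|h_j(z)|\le3w_j(\theta)$. Thus $F$ has no zero in the corresponding annulus, and there
\[
\sum_j\log(1+h_j(z))=\sum_{l\in\Z}\gamma_lz^l=O(N),
\]
with real coefficients $\gamma_l$. Cauchy's estimate gives
\begin{equation}\label{eq:laurent}
\gamma_l=O(Ne^{-lb}),\qquad\gamma_{-l}=O(Ne^{la})\qquad\text{for $l\ge1$,}
\end{equation}
where $e^{-\infty}=0$. Comparing the Laurent expansions of $F'/F$, we find
\begin{equation}\label{eq:split}
\sum_{l>0}\gamma_lz^l=\sum_{|\zeta|>e^b}\log(1-z/\zeta),\qquad
\sum_{l<0}\gamma_lz^l=\sum_{|\zeta|<e^a}\log(1-\zeta/z),
\end{equation}
where $\zeta$ runs over the zeros of $F$, with multiplicity.

We also claim that
\begin{equation}\label{eq:first}
\gamma_1e^b\ge\kappa N/4\qquad\text{if $b<\infty$.}
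\end{equation}
Let $\alpha_j$ and $\beta_j$ be the coefficients of $z$ and $z^{-1}$ in $h_j(e^bz)$. Then $\sum_j(\alpha_j+\beta_j)\ge W(b)=\kappa N$ and $\sum_j\beta_j\le e^{-T}W(b-T)\le\kappa N/2$. So $\sum_j\alpha_j\ge\kappa N/2$, and it suffices to show that the coefficient of $z$ in $\log(1+h_j(e^bz))$ is at least $\alpha_j/2$. It equals $\alpha_j$ if $\alpha_j\beta_j=0$. Otherwise the logarithm is analytic where $\max(\alpha_j|z|,\beta_j/|z|)\le1/100$, and we compute the coefficient on the circle $|z|=\sqrt{\beta_j/\alpha_j}$. There $|h_j|\le3\sqrt{\alpha_j\beta_j}$, and so $|\log(1+h_j)-h_j|\le9\alpha_j\beta_j$. The coefficient therefore differs from $\alpha_j$ by at most $9\alpha_j\sqrt{\alpha_j\beta_j}\le\alpha_j/2$. This proves~\eqref{eq:first}.

\medskip\noindent\emph{The factors.}
Let $(a,b)$ and $(b',a')$ be consecutive gaps, where $b\le b'$. Let $\gamma_l$ and $\gamma_l'$ be their Laurent coefficients, and put
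\[
G(z)=\prod_{e^b\le|\zeta|\le e^{b'}}(1-z/\zeta)=\sum_{n=0}^da_nz^n .
\]
This real polynomial is positive on $[0,\infty)$. Up to a positive constant, $F$ is the product of these polynomials over all pairs of consecutive gaps. Since convolution preserves total positivity of a given order, \Cref{lem:fekete} reduces the theorem to showing that the minors of $(a_n)$ satisfy
\begin{equation}\label{eq:goal}
D_r(t)>0\qquad\text{for $0\le t\le d$ and $1\le r\le cN$.}
\end{equation}
Let $K(\theta)=\log G(e^\theta)$, $\theta_-=b-T/4$ and $\theta_+=b'+T/4$.

\medskip\noindent\emph{The ends of a factor.}
By~\eqref{eq:split}, $\log G(e^bz)=\sum_{l\ge1}b_lz^l$ for $|z|<1$, where $b_l=(\gamma_l-\gamma_l')e^{lb}$. Since $a'-b\ge T$, \eqref{eq:laurent} and~\eqref{eq:first} give
\[
b_l=O(N),\qquad b_1\ge\kappa N/4-O(Ne^{-T})\ge\kappa N/8 .
\]
\Cref{lem:edge} thus gives $D_r(t)>0$ for $0\le t\le\eta_0N$ and $1\le r\le\eta_0N$, with a universal $\eta_0>0$ that does not depend on $T$. Moreover,
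\[
K'(\theta_-)=\sum_{l\ge1}lb_le^{-lT/4}=O(Ne^{-T/4}),
\]
which is at most $\eta_0N$ for large $T$. This proves~\eqref{eq:goal} for $t\le K'(\theta_-)$. Replacing each $X_j$ by $d_j-X_j$ reflects the gaps and reverses the coefficients of $G$, up to a positive constant. So~\eqref{eq:goal} also holds for $t\ge K'(\theta_+)$.

\medskip\noindent\emph{The middle of a factor.}
Any remaining $t$ equals $K'(\theta)$ for some $\theta\in[\theta_-,\theta_+]$. Fix this $\theta$ and omit it from the variances. Put $L=C_0(1+\max_j\sigma_j)$, where $C_0$ is a large universal constant, and let $M_0=\sigma^2/L^2$. As there is no gap between $b$ and $b'$, the point $\theta$ is within distance $T/2$ of a point where $W\ge\kappa N$. Hence $W(\theta)\ge\kappa Ne^{-T/2}$. By~\eqref{eq:hyp} and~\eqref{eq:W},
\begin{equation}\label{eq:M0}
M_0=\Omega(\min(\sigma^2,N))=\Omega(Ne^{-T/2}).
\end{equation}
We apply \Cref{lem:single} to the tilted summands. By (b), $\log\E[e^{s(X_\theta-\E[X_\theta])}]$ is analytic and $O(M_0)$ for $|s|<1/L$. By (c) and the inequality $1+\rho y\ge(1+y)^\rho$, valid for $y\ge0$ and $0\le\rho\le1$,
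\[
|f_{X_\theta}(\lambda)|\le\prod_j(1+\sigma_j^2\lambda^2/C)^{-1/2}\le(1+L^2\lambda^2)^{-M_0/(2C)}\qquad\text{for $|\lambda|\le\pi$.}
\]

It remains to pass from $F$ to $G$. By~\eqref{eq:split}, there are a constant $A$ and an integer $m$ such that for $a<\re s<a'$,
\[
G(e^s)=Ae^{-ms}F(e^s)e^{-H(s)},\qquad H(s)=\sum_{l<0}\gamma_le^{ls}+\sum_{l>0}\gamma_l'e^{ls}.
\]
Both $\theta-a$ and $a'-\theta$ are at least $3T/4$. So~\eqref{eq:laurent} and~\eqref{eq:M0} give
\[
H''(s)=O(Ne^{-3T/4})=O(e^{-T/4}M_0)\qquad\text{for $|\re s-\theta|\le1$.}
\]
For large $T$, this has three consequences. First, $M=K''(\theta)/L^2=(\sigma^2-H''(\theta))/L^2$ lies between $M_0/2$ and $2M_0$. Second, $H(\theta+s)-H(\theta)-sH'(\theta)=O(M_0)$ for $|s|<1/L$. Third, since $H$ is real on the real axis,
\[
|\re H(\theta+i\lambda)-H(\theta)|=O(e^{-T/4}M_0\lambda^2)\le\frac{M_0}{4C}\log(1+L^2\lambda^2)\qquad\text{for $|\lambda|\le\pi$.}
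\]
Hence the sequence $a_ne^{\theta n}/G(e^\theta)$ satisfies (i) and (ii) of \Cref{lem:bulk} with a universal $\Lambda$. We conclude that $D_r(t)>0$ for $1\le r\le\eta M$, where $\eta M=\Omega(Ne^{-T/2})$. As $T$ is universal, this completes the proof of~\eqref{eq:goal}.
\end{proof}

\section{Identically Distributed Summands}\label{sec:iid}
In this section $S_k$ denotes the sum of $k$ independent copies of a variable $Y$. A density $f$ on $\R$ is totally positive of order $r$ if $\det(f(x_i-y_j))_{i,j\in[m]}\ge0$ for all $m\le r$ and all increasing sequences $(x_i)$ and $(y_j)$. We take the constant $c$ of \Cref{thm:main} to be less than $1$.

\begin{theorem}\label{thm:iid}
If $Y$ is a log-concave integer variable, then $\ord(S_k)\ge\lfloor ck\rfloor$. If $f$ is a log-concave density on $\R$, then its $k$-fold convolution $f^{*k}$ is totally positive of order $\lfloor ck\rfloor$.
\end{theorem}

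\begin{proof}
We may assume $k\ge2$. For bounded $Y$, the first claim is \Cref{thm:main} with $N=k$. In general, condition $Y$ on $|Y|\le n$. This preserves log-concavity, and each minor converges as $n\to\infty$.

For the second claim, let $h>0$ be small, and put $a_n=f(hn)$ for $|n|\le h^{-2}$ and $a_n=0$ otherwise. This sequence is log-concave, so $a^{*k}$ has order $\lfloor ck\rfloor$. A log-concave density is bounded, is continuous at all but at most two points, and decays exponentially. By dominated convergence, the Riemann sums $h^{k-1}a^{*k}_n$ tend to $f^{*k}(x)$ when $h\to0$ and $hn\to x$. Now take $n=\lfloor x_i/h\rfloor-\lfloor y_j/h\rfloor$ in the entry $(i,j)$.
\end{proof}

For sums of copies of an arbitrary integer variable, it follows that eventual log-concavity already forces linear order. For bounded variables we obtain the order of growth in every case.

\begin{theorem}\label{thm:trichotomy}
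For any integer variable $Y$, the sum $S_k$ is log-concave for all large $k$ if and only if $\liminf_{k\to\infty}\ord(S_k)/k>0$. If $Y$ has smallest value $0$, largest value $d\ge1$ and point probabilities $p_n$, then
\begin{enumerate}
\item[(a)] $\ord(S_k)=\infty$ for all $k$, if $Y$ is strongly monotone;
\item[(b)] $\ord(S_k)=1$ for all $k$, if $p_1p_{d-1}=0$;
\item[(c)] $\ord(S_k)=\Theta(k)$ in all other cases, with constants depending on $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $S_m$ and $S_{m+1}$ are log-concave. Write a large $k$ as $q(2m+1)+\rho$ with $0\le\rho\le2m$. Then $S_k$ is an independent sum of $q-\rho$ copies of $S_m$ and $q+\rho$ copies of $S_{m+1}$. Applying \Cref{thm:iid} to each of the two groups gives $\ord(S_k)\ge\lfloor c(q-\rho)\rfloor$. This proves one direction of the equivalence, and the other is immediate.

Now let $F(z)=\sum_{n=0}^dp_nz^n$. If $Y$ is strongly monotone and $F(e^{\theta+i\alpha})=0$ with $0<\alpha<\pi$, then $F(e^{\theta+i\lambda})=0$ for all $\lambda\in[\alpha,\pi]$, which is impossible. So all zeros of $F$ are negative, and $Y$ is a sum of independent Bernoulli variables. A Bernoulli variable has infinite order, so (a) follows. Conversely, every such sum is strongly monotone~\cite{AAKT}.

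In case (b), one of the values $1$ and $dk-1$ is missing from the support of $S_k$, while $0$ and $dk$ are present. So $S_k$ is not log-concave.

In case (c), $S_k$ is log-concave for large $k$ by the theorem of Odlyzko and Richmond~\cite{OR} stated in the introduction. The first part then gives the lower bound. For the upper bound we use a theorem of Schoenberg~\cite{Sch}: if the coefficient sequence of a polynomial of degree $n$ is totally positive of order $r$, then the polynomial has no zero $z\ne0$ with $|\arg z|<\pi r/(n+r-1)$. Since $Y$ is not strongly monotone, $F$ has a zero with argument $\alpha\in(0,\pi)$. Applying Schoenberg's theorem to $F^k$ gives
\begin{equation}\label{eq:upper}
\ord(S_k)\le\frac{\alpha(dk-1)}{\pi-\alpha},
\end{equation}
as required.
\end{proof}

\begin{example}\label{ex:dice}
Let $Y$ be uniform on $\{0,\dots,d\}$, where $d\ge2$. We may take $\alpha=2\pi/(d+1)$ in~\eqref{eq:upper}, so
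\[
\lfloor ck\rfloor\le\ord(S_k)\le\frac{2(dk-1)}{d-1}\le4k
\]
for all $d$ and $k$. In particular, the linear growth in \Cref{thm:main} cannot be improved. The continuous counterpart of the lower bound is that the cardinal B-spline, the $k$-fold convolution of the indicator function of $[0,1]$, is totally positive of order $\lfloor ck\rfloor$.
\end{example}

\begin{example}
Let $X$ be as in \Cref{thm:main}, and let $m<\lfloor cN\rfloor$. By the variation diminishing property of totally positive kernels~\cite[Chapter~5]{Karlin}, if a bounded function $h\colon\Z\to\R$ changes sign $m$ times, then $t\mapsto\E[h(t-X)]$ changes sign at most $m$ times. Taking for $h$ the coefficients of $(1-z)^m$, we see that the $m$th difference of $t\mapsto\Pr[X=t]$ changes sign at most $m$ times. It changes sign at least $m$ times by Descartes' rule, since its generating function has a zero of multiplicity $m$ at $1$.

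For $m=1$ this is unimodality, and sequences with this property for every $m$ are called bell-shaped~\cite{KW}. Thus, up to an order linear in $N$, each difference of the point probabilities has exactly as many sign changes on all of $\Z$ as the corresponding derivative of the normal density has on $\R$.
\end{example}

\end{document}
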